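# The finite sample breakdown point of Tukey's halfspace median at a given maximum depth

Claude

*Autonomous unpublished manuscript*

**Summary**

If the deepest point of a sample of size $n$ has halfspace depth $k/n$, then at least $k$ added points are needed to break down Tukey's halfspace median (*HM*). This paper determines how many may be needed. For a sample in general position in $\mathbb R^d$, the number $b$ required satisfies
$$k\le b\le 2k-\lceil (k-1)/d\rceil ,$$
and for $k>9d$ every integer in this range occurs. Hence the classical lower bound is always correct up to a factor of about $2-1/d$, and this factor cannot be reduced. A second inequality, sharp up to a constant, shows that in high dimension a breakdown point near $1/3$ forces a maximum depth near $1/2$. We also find the largest finite sample breakdown point (FSBP) of *HM* for $n$ points in general position.

## 1 Introduction

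The halfspace median of Tukey (1975) is the best known depth-based estimator of multivariate location. Its robustness is usually measured by the finite sample breakdown point of Donoho and Huber (1983).

The standard way to bound this quantity goes back to Donoho and Gasko (1992) (hereafter DG92). A sample with maximum depth $\lambda^*$ has FSBP at least $\lambda^*/(1+\lambda^*)$. This gives the limit $1/3$ under symmetry; see also Chen and Tyler (2002) and Zhu, Jiao and Steinhardt (2020). Dai and López-Pintado (2023) carried the bound over to metric spaces.

Liu, Zuo and Wang (2017) (hereafter LZW) gave a formula for the FSBP in which $\lambda^*$ is replaced by the smallest maximum depth among all hyperplane projections of the sample. Liu, Luo and Zuo (2016) studied its limit. LZW point out that the infimum over projections is costly to compute, and they bound it in terms of $n$ and $d$ alone.

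The formula raises a question that seems not to have been asked: *given the maximum depth of the sample itself, what can the FSBP be?* Geometrically, how deep can all the projections of a shallow sample be? Work on centerlines (Bukh, Matoušek and Nivasch, 2010; Magazinov and Pór, 2018) concerns the deepest projection, whereas here the shallowest one matters. We know of no earlier upper bound on the FSBP in terms of $\lambda^*$. Theorem 1 gives the exact range.

We close this section with the definitions. For a finite multiset $\mathcal Z\subset\mathbb R^d$ and an affine function $g$, let $N(g,\mathcal Z)$ be the number of points of $\mathcal Z$ at which $g>0$. Put
$$\operatorname{dep}(x,\mathcal Z)=\min\{N(g,\mathcal Z):g(x)>0\},\qquad k(\mathcal Z)=\max_x\operatorname{dep}(x,\mathcal Z).$$
As $\mathcal Z$ is finite, $\operatorname{dep}(x,\mathcal Z)$ is also the least number of points in a closed halfspace containing $x$. The deepest points form a polytope inside the convex hull of $\mathcal Z$. Its centroid $T^*(\mathcal Z)$ is the *HM*.

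Throughout, $d\ge2$ and $n\ge d+1$. The sample $\mathcal X^n$ is in general position (**IGP**), meaning that no hyperplane contains more than $d$ of its points. Write $k=k(\mathcal X^n)=n\lambda^*$ and $N(g)=N(g,\mathcal X^n)$. Let $\bar N(g)$ count the sample points with $g\ge0$.

Let $b$ be the least $m$ for which $T^*(\mathcal X^n\cup\mathcal Y^m)$ is unbounded as $\mathcal Y^m$ ranges over all multisets of $m$ points. The FSBP is $\varepsilon=b/(n+b)$. Finally, let $\mathbf X_u^n$ be the projection of the sample onto $u^\perp$, and put
$$p=\min_{\|u\|=1}k(\mathbf X^n_u).$$
In this notation the formula of LZW reads $b=p$. Their proof of $b\ge p$ considers contamination by copies of a single point. We allow arbitrary contamination, so we do not use that inequality and prove directly the bounds we need.

Section 2 contains three lemmas, Section 3 the main results, and Section 4 some closing comments.

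## 2 Three preliminary lemmas

Call a finite family of affine functions a *cover* if its sum is a positive constant. Its *load* on $\mathcal Z$ is the largest value of $N(g,\mathcal Z)$ among its members.

Lemma 1 puts known facts into the form we need. Part (a) is the duality behind the centerpoint theorem of Rado (1946) and the ray basis theorem of Rousseeuw and Ruts (1999). In part (c), the lower bounds are due to DG92 and the inequality $b\le p$ to LZW.

**Lemma 1.**

(a) $k(\mathcal Z)$ is the least load of a cover on $\mathcal Z$. It is attained by a cover with linearly independent members, hence with at most $d+1$ members. In particular, $k(\mathcal Z)\ge|\mathcal Z|/(d+1)$.

(b) Let $r\le d$. If $h_1,\dots,h_r$ are affine with sum $0$, then $p\le\max_i\bar N(h_i)$. If $g_1,\dots,g_r$ are affine and their sum is positive at every sample point, then $p\le\max_iN(g_i)$.

(c) $\max\{k,\,n/d\}\le b\le p\le\lceil n/2\rceil$.

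**Proof.** (a) At every point some member of a cover is positive, so $k(\mathcal Z)$ is at most the load.

Conversely, the convex hulls of the sets $\mathcal Z\setminus A$ with $|A|\le k(\mathcal Z)$ have no common point. Each hull is defined by finitely many affine inequalities $g\le0$, and each such $g$ has $N(g,\mathcal Z)\le k(\mathcal Z)$. By Farkas' lemma, the constant $1$ is a nonnegative combination of these functions. By Carathéodory's theorem, it is a positive combination of linearly independent ones. The last assertion holds because every point of $\mathcal Z$ is counted by some member.

(b) The linear parts of the $h_i$ span a space of dimension at most $d-1$. So all $h_i$ are constant along some direction $u$. For small $\eta>0$, the functions $h_i+\eta$ form a cover with load $\max_i\bar N(h_i)$ on $\mathbf X_u^n$, and (a) applies. For the second claim, take $h_i=g_i-r^{-1}\sum_jg_j$ and note that $\bar N(h_i)\le N(g_i)$.

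(c) Suppose a deepest point $y$ of $\mathcal X^n\cup\mathcal Y^m$ lies outside the convex hull of $\mathcal X^n$. Separating $y$ from that hull gives
$$k(\mathcal X^n\cup\mathcal Y^m)\le m.\tag{1}$$
The left side is at least $k$ and at least $(n+m)/(d+1)$. This proves the lower bounds.

To obtain $p\le\lceil n/2\rceil$, apply (b) to $h$ and $-h$, where $h$ is injective on the sample and has median $0$ there.

It remains to show $b\le p$. Choose $u$ attaining $p$. By (a), there are linearly independent $g_1,\dots,g_r$, constant along $u$, with sum $1$ and load $p$. By independence, they all equal $1/r$ on some line parallel to $u$. Add $p$ copies of a point $y$ on this line, outside the convex hull of the sample. Then $y$ has depth count $p$.

For $x\ne y$, choose $i$ with $g_i(x)\ge1/r$, and an affine $f$ with $f(x)>0>f(y)$. For small $\eta>0$, the function $g_i-1/r+\eta f$ is positive at $x$. It is negative at $y$ and at every sample point where $g_i\le0$. So $x$ has depth count at most $p$, and $y$ is a deepest point.

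By Minkowski's centroid inequality, a linear form with range $[\alpha,\alpha']$ on a convex body of dimension at most $d$ is at least $(d\alpha+\alpha')/(d+1)$ at the centroid. Apply this to the set of deepest points in the direction $y/\|y\|$. Then $\alpha'\ge\|y\|$ while $\alpha$ stays bounded below, so $\|T^*\|\to\infty$ as $\|y\|\to\infty$. $\square$

Adding together two members of an optimal cover already gives $p\le2k$. The next lemma does better by sharing one member among all the others.

**Lemma 2.** Let $g_0,\dots,g_d$ be a linearly independent cover with load at most $k$. Suppose $N(g_0)\le\ell$, where $\ell\ge1$. Then
$$p\le k+\ell-\lceil(\ell-1)/d\rceil .$$

**Proof.** The set where all $g_i$ are positive is a nonempty open simplex. Choose a point $o$ in it that lies on no line through two sample points, and such that $g_0(o)$ is not a value of $g_0$ on the sample. Put $f_i=g_i-g_i(o)$. Then $\sum_if_i=0$ and $\bar N(f_i)\le N(g_i)$.

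Let $A$ be the set of sample points with $f_0>0$, so that $|A|\le\ell$. For weights $a_1,\dots,a_d\ge0$ with sum $1$, define
$$h_i=f_i+a_if_0,\qquad i=1,\dots,d.$$
These $d$ functions sum to $0$, so $p\le\max_i\bar N(h_i)$. At sample points outside $A$ we have $h_i\le f_i$, so at most $k$ of them are counted by $\bar N(h_i)$. If $|A|\le1$, any weights give $p\le k+1$, which is enough.

Suppose $|A|\ge2$, and let $s=\lceil(|A|-1)/d\rceil$. For $x\in A$, put
$$\pi_i(x)=-f_i(x)/f_0(x),\qquad i=1,\dots,d.$$
Then $\sum_i\pi_i(x)=1$, and $h_i(x)<0$ exactly when $\pi_i(x)>a_i$. Distinct points of $A$ have distinct vectors $\pi(x)$, since they are not collinear with $o$.

Let $t_i$ be the $s$-th largest value of $\pi_i$ on $A$, counted with multiplicity. At most $d(s-1)\le|A|-2$ points have $\pi_i>t_i$ for some $i$. Hence two distinct vectors with coordinate sum $1$ are coordinatewise at most $(t_1,\dots,t_d)$. It follows that $\sum_it_i>1$.

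Take $a_i=t_i^+/\sum_jt_j^+$. If $t_i\le0$, then $h_i=f_i$ and $\bar N(h_i)\le k$. Otherwise $a_i<t_i$, so $h_i<0$ at $s$ or more points of $A$, and $\bar N(h_i)\le k+|A|-s$. The lemma follows because $\ell-\lceil(\ell-1)/d\rceil$ is nondecreasing in $\ell$. $\square$

The third lemma supplies lower bounds that hold for arbitrary contamination.

**Lemma 3.** Let $\mathcal X^n$ consist of the vertices $v_0,\dots,v_d$ of a simplex and a set $W$ of further points. Suppose that an integer $K$ satisfies the following for every affine $g\not\equiv0$.

(**p1**) If $g\ge0$ at two vertices, then $N(g,W)\ge K-2$.

(**p2**) If $g\ge0$ at three vertices, then $N(g,W)\ge K-1$.

Then $b\ge K$.

**Proof.** Suppose that $m\le K-1$ points cause breakdown. Then there is a sequence of contaminations $\mathcal Y^m$ with deepest points $y$ such that $\|y\|\to\infty$. We suppress the index of the sequence. By (1), we may assume that $t=k(\mathcal X^n\cup\mathcal Y^m)\le m$. Take a cover with at most $d+1$ members, sum $1$, and load $t$ on $\mathcal X^n\cup\mathcal Y^m$.

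**Step (a).** By (**p1**), a member that is positive at two vertices is positive at $K$ or more sample points. This is impossible, since $t<K$. On the other hand, some member is positive at each vertex. So there are exactly $d+1$ members, and they can be numbered so that $c_{ij}=g_i(v_j)$ is positive if and only if $i=j$.

Each column of $C=(c_{ij})$ sums to $1$. Hence all entries are bounded in absolute value by $\tau=\operatorname{tr}C\ge1$.

Moreover, $g_i(y)\le c_{ii}$ for every $i$. Otherwise $g_i-c_{ii}$ would be positive at $y$ but not at $v_i$, and $y$ would have depth count at most $t-1$. Together with $\sum_ig_i(y)=1$, this gives $|g_i(y)|\le\tau$.

**Step (b).** Let $\beta$ be the vector of barycentric coordinates of $y$. Then $C\beta=(g_i(y))_i$ and $\|\beta\|\to\infty$. Pass to a subsequence along which
$$C/\tau\to\bar C,\qquad 1/\tau\to\sigma\ge0,\qquad \beta/\|\beta\|\to z.$$
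Then $\bar Cz=0$, $z\ne0$ and $\sum_jz_j=0$. The matrix $\bar C$ has trace $1$, nonnegative diagonal entries, nonpositive off-diagonal entries, and column sums $\sigma$.

Fix $i$, and change the sign of $z$ if necessary so that $z_i\le0$. The set $I=\{j:z_j>0\}$ is nonempty and does not contain $i$. Summing the rows in $I$ gives
$$0=\sum_jz_j\sum_{l\in I}\bar c_{lj}\ \ge\ \sum_{j\in I}z_j\bigl(\sigma+|\bar c_{ij}|\bigr),$$
because the terms with $j\notin I$ are nonnegative. Therefore $\sigma=0$, and every row of $\bar C$ has an off-diagonal zero.

**Step (c).** If row $i$ of $\bar C$ is nonzero, then $\bar g_i=\lim g_i/\tau$ is a nonzero affine function that is nonnegative at two vertices. By (**p1**), far enough along the sequence $g_i$ is positive at $K-2$ points of $W$. It is also positive at $v_i$. Since $t\le K-1$, it is positive at no point of $\mathcal Y^m$. By (**p2**) and the same count, $\bar g_i$ cannot be nonnegative at three vertices.

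If row $j$ vanishes, then so does column $j$, because $\sigma=0$. A nonzero row exists, since the trace is $1$. If two rows vanished, that row would be nonnegative at three vertices. So at most one row vanishes.

Every point of $\mathcal Y^m$ makes some member of the cover positive. Hence one row, say $j$, does vanish, and $g_j$ is positive at all $m$ points of $\mathcal Y^m$. It is also positive at $v_j$, so $t\ge m+1$. This is a contradiction. $\square$

## 3 FSBP versus maximum depth (Main results)

Two constructions are needed before the main theorem. The first places the data near the edge lines of a simplex, outside the simplex. Remark 3.1 describes its simplest version.

**Lemma 4.** Let $d\ge3$, $k>9d$ and $1\le\ell\le k$. There is an **IGP** sample of size $dk+\ell$ with maximum depth count $k$ and
$$b=p=K:=k+\ell-\lceil(\ell-1)/d\rceil .$$

**Proof.** **Step (a): multiplicities.** Put
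$$s=\lceil(\ell-1)/d\rceil,\qquad \omega=\frac{k-1-s}{d-1}.$$
From $s\le\lceil(k-1)/d\rceil$ and $k-1\ge9d$, we get $\omega\ge9$ and $\omega\ge s-1$. From $ds\ge\ell-1$, we get $\omega\le s+k-\ell$.

Choose nonnegative integers $w_{ij}$, for distinct $i,j\in\{0,\dots,d\}$, as follows.

- The numbers $w_{01},\dots,w_{0d}$ are as equal as possible with sum $\ell-1$.
- For $i\ge1$, put $w_{i0}=s$. The other $d-1$ numbers $w_{ij}$ are as equal as possible with sum $k-1-s$.

Then every $w_{ij}$ is at least $s-1$, and for distinct $i,j\ge1$,
$$w_{0i}\le w_{i0}=s,\qquad \omega-1\le w_{ij}\le s+k-\ell.\tag{2}$$

**Step (b): the points.** Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centered at $0$. Let $\beta_0,\dots,\beta_d$ be its barycentric coordinate functions.

A *label* on the edge $ij$, where $i<j$, is a triple $e=(i,j,a)$ with $1\le a\le\max(w_{ij},w_{ji})$. For a large number $T$ and small vectors $\xi_e$, put
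$$o_{ij}=\Bigl(1+\frac1T\Bigr)\frac{v_i+v_j}2,\qquad z_e=T(v_i-v_j)+\xi_e .$$
Assign the point $o_{ij}+z_e$ to cluster $i$ if $a\le w_{ij}$. Assign $o_{ij}-z_e$ to cluster $j$ if $a\le w_{ji}$. Call $e$ *complete* if both points are present.

Let $W$ be the set of all these points, and add $v_i$ to cluster $i$. Then cluster $0$ has $\ell$ points and each other cluster has $k$.

Take $\|\xi_e\|\le1$ so small that translation by $\xi_e$ changes each $\beta_i$ by less than $1/(d+2)$. For large $T$ we then have
$$\beta_i<\frac1{d+2}\quad\text{at every point outside cluster }i.\tag{3}$$

We also take the $\xi_e$ generic in the following sense. For any $d$ labels, let $R$ and $\Xi$ be the $d\times d$ matrices with rows $(v_i-v_j)^\top$ and $\xi_e^\top$, respectively. We require the map $\ker R\to\mathbb R^d/\operatorname{range}R$ induced by $\Xi$ to be injective. The two spaces have equal dimension, so this only excludes the zeros of a nonzero polynomial.

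There is then a $\theta>0$ such that, for all large $T$ and all unit vectors $u$,
$$|u^\top z_e|\le2\theta\quad\text{for at most }d-1\text{ labels }e.\tag{4}$$
Otherwise, for some fixed $d$ labels, we would have $TRu_T+\Xi u_T\to0$ along a sequence $T\to\infty$ with unit vectors $u_T\to u$. This gives $Ru=0$ and $\Xi u\in\operatorname{range}R$, contrary to the choice of the $\xi_e$.

**Step (c): two observations.** Let $g(x)=u^\top x+g(0)$ with $\|u\|=1$, and put $c_i=g(v_i)$. Call $v_i$ *near* if $c_i\ge-\theta$. For large $T$, the following hold for all such $g$.

(**o1**) If $c_i\ge0$ and $c_i-c_j\ge\theta$, then $g>0$ at all $w_{ij}$ points of cluster $i$ attached to the edge $ij$.

Indeed, the value of $g$ at such a point is at least $c_i+(T-\frac12)(c_i-c_j)-2$.

(**o2**) Among the complete labels on edges with a near endpoint, all but at most $d-1$ contribute a point at which $g>0$.

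To see this, let $D=|u^\top z_e|$. By (4), it is enough to treat labels with $D>2\theta$. Since $|c_i-c_j|\le(D+1)/T$, the larger of the two values of $g$ is
$$g(o_{ij})+D\ \ge\ -\theta-\frac{D+1}{2T}-\frac1T+D\ >\ \theta-\frac{2\theta+3}{2T}\ >\ 0 .$$

Fix such a $T$.

**Step (d): counting.** We verify (**p1**), (**p2**) and one further property.

(**p3**) If $g\not\equiv0$ and $g(v_1)+g(v_2)\ge0$, then $N(g,W)\ge k-1$.

All three are clear for constant $g$, so normalize $g$ as in Step (c).

Suppose that three vertices are near. They meet $3d-3$ edges, of which at least $2d-3$ avoid $v_0$. By (2) and (**o2**),
$$N(g,W)\ge d(s-1)+(2d-3)(\omega-1)-(d-1).$$
Also $K-1=(d-1)\omega+\ell\le(d-1)\omega+ds+1$. Hence
$$N(g,W)-(K-1)\ge(d-2)\omega-4d+3\ge5d-15\ge0.$$
This proves (**p2**). It also proves (**p1**) whenever a third vertex is near.

For the remaining case of (**p1**), suppose $c_i,c_j\ge0$ and no other vertex is near. Since $g(0)$ is the average of $c_0,\dots,c_d$, it is less than $(c_i+c_j)/2$. Thus $g(o_{ij})>0$, and every complete label on the edge $ij$ contributes a positive point. By (**o1**), $g$ is also positive at all points of clusters $i$ and $j$ attached to other edges. If these clusters have sizes $n_i$ and $n_j$, then (2) gives
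$$N(g,W)\ge n_i+n_j-2-\max(w_{ij},w_{ji})\ge K-2.$$

For (**p3**), we may assume $c_1\ge0$. If $g\ge0$ at another vertex, use (**p1**) and $K\ge k+1$. So suppose all other $c_j$ are negative. If $v_2$ is not near, then $c_1>\theta$, and (**o1**) gives the $k-1$ points of $W$ in cluster $1$. If $v_2$ is near, apply (**o2**) to the edges meeting $v_1$ or $v_2$. Since $\omega\ge9$,
$$N(g,W)\ge2(s-1)+(2d-3)(\omega-1)-(d-1)\ge(d-1)\omega+s=k-1 .$$

**Step (e): general position.** Normalize $g$ instead by $\max_i|g(v_i)|=1$. Each of (**p1**)–(**p3**) then says that a certain order statistic of $g$ on $W$ is positive for all $g$ in a compact set. So these properties, and also (3), survive small perturbations of $W$. Perturb $W$ so that the whole sample is **IGP**.

By (3), the linearly independent cover $\beta_i-1/(d+2)$, $i=0,\dots,d$, has load at most $k$. Its member with $i=0$ counts at most $\ell$ points.

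An affine function that is positive at $(v_1+v_2)/2$ is positive at $v_1$ or $v_2$. By (**p3**), it is also positive at $k-1$ points of $W$. So the maximum depth count is exactly $k$. Lemmas 3, 1(c) and 2 now give $K\le b\le p\le K$. $\square$

The second construction uses the lemma of Gale (1956): for $q\ge1$, there are $2q+d-1$ unit vectors in $\mathbb R^d$ such that every open halfspace with $0$ on its boundary contains at least $q$ of them.

**Lemma 5.** Let $n\ge d+2$ and $t=\lfloor(n-d+2)/2\rfloor$. Some **IGP** sample of size $n$ has $k\ge t$. If $d\ge3$, every **IGP** sample of size $n$ has $p\le t$.

**Proof.** Take Gale's vectors with $q=t-1$, the origin, and one further point if $n-d$ is odd. Gale's property survives small perturbations, so the sample can be made **IGP**. The origin has depth count at least $t$.

Now let $d\ge3$, and take any **IGP** sample. Let $F$ consist of $d-1$ vertices of a facet of its convex hull. They span a face, so some affine $\phi$ vanishes on $F$ and is positive at the other $n-d+1$ sample points.

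A hyperplane rotating about $F$ meets these other points one at a time. Hence some affine $h$ vanishes on $F$ and at no other sample point, and satisfies
$$N(h),\,N(-h)\le\lceil(n-d+1)/2\rceil=t.$$
For small $\eta>0$, the functions $\pm h+\eta\phi$ have the same counts as $\pm h$.

Split $F$ into $d-2$ groups of size at most $2\le t$. For each group, take an affine $\psi$ equal to $1$ on the group and to $0$ on the rest of $F$. Subtracting a large multiple of $\phi$ makes $\psi$ negative at all sample points outside $F$.

For small $\eta'>0$, the two functions $\pm h+\eta\phi$ and the $d-2$ functions $\eta'\psi$ have a sum that is positive on the whole sample. Lemma 1(b) gives $p\le t$. $\square$

We can now answer the question of Section 1.

**Theorem 1.** Every **IGP** sample in $\mathbb R^d$, $d\ge2$, with maximum depth $k/n$ has FSBP $b/(n+b)$, where
$$k\ \le\ b\ \le\ 2k-\Bigl\lceil\frac{k-1}d\Bigr\rceil .\tag{5}$$
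Conversely, suppose that $k>9d$, or that $d=2$ and $k\ge2$. Then every integer $b$ satisfying (5) occurs for some **IGP** sample with maximum depth count $k$.

**Proof.** By Lemma 1(c), $k\le b\le p$. Take a linearly independent cover with load $k$. If it has at most $d$ members, then $p\le k$ by Lemma 1(b). Otherwise apply Lemma 2 with $\ell=k$. This proves (5).

For the converse, first let $d\ge3$. Lemma 5 with $n=2k+d-2$ gives a sample with maximum depth count $k$ and $b=k$. As $\ell$ runs from $1$ to $k$, the value $K$ in Lemma 4 increases from $k+1$ to the right side of (5) in steps of $0$ or $1$.

Now let $d=2$. Then $b=\lceil n/2\rceil$ by Lemma 1(c), and the right side of (5) is $\lceil3k/2\rceil$. So it suffices to find a sample with maximum depth count $k$ for each $n$ with $2k\le n\le3k$.

Lemma 5 gives a sample with maximum depth count at least $k$. Three tight clusters of at most $k$ points each, around the vertices of a triangle, give one with maximum depth count at most $k$. Choose the clusters so that the union of the two samples is **IGP**, and pass from one to the other by replacing one point at a time. Each replacement changes the maximum depth count by at most $1$, so the value $k$ occurs. $\square$

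**Remark 3.1.** The upper bound is easiest to see without general position. Take the vertices of a simplex. For each $i$, place $k-1$ further points, as evenly as possible, on the $d$ rays $\{v_i+a(v_i-v_j):a>0\}$. The barycentric coordinates form a cover with load $k$, and $n=(d+1)k$, so the maximum depth count is $k$.

In a cover with at most $d$ members, some member is positive at two vertices. It is then positive on the clusters of its two highest vertices, except possibly on one ray. Hence $p\ge2k-\lceil(k-1)/d\rceil$. Lemma 2 uses only that the points are distinct, so equality holds, for all $d\ge2$ and $k\ge1$.

**Remark 3.2.** Theorem 1 gives
$$\frac{\lambda^*}{1+\lambda^*}\le\varepsilon\le\frac{2\lambda^*}{1+2\lambda^*}.$$
So along any sequence of samples, in any dimensions, the FSBP stays away from zero if and only if the maximum depth does.

The samples of Lemma 4 with $\ell=k$ have the least possible maximum depth, $1/(d+1)$. Yet their FSBP tends to $(2d-1)/(d^2+3d-1)$ as $k\to\infty$. For $d=3$ this is $5/17$, against the general guarantee of $1/4$.

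For deep samples, (5) is weaker than $b\le\lceil n/2\rceil$. The next theorem controls the gap $b-k$ in that range too.

**Theorem 2.** Let $d\ge3$. Every **IGP** sample satisfies
$$b-k\le\min\Bigl\{k,\ \frac n{d+1}+\sqrt{n(n+1-2b)}\Bigr\}.\tag{6}$$
For each $r\in\{2,\dots,d\}$, there is a sequence of **IGP** samples with $n\to\infty$ and
$$\frac kn\to\frac r{2(d+1)},\qquad\liminf\frac bn\ge\frac{r(2d+1-r)}{2d(d+1)}.\tag{7}$$
Along this sequence, the left side of (6) is eventually at least one fifth of the right side.

**Proof.** (**A**) *The inequality.* By Theorem 1, only the second bound in (6) needs proof. We may assume $\Delta:=p-k>0$.

By Lemma 1, there is then a cover with $d+1$ members, sum $1$ and load $k$. Subtract $1/(d+1)$ from each member and perturb slightly, keeping the sum fixed. We obtain $f_0,\dots,f_d$ with sum $0$, each injective on the sample, and with $\bar N(f_i)\le k$.

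Let $t_i$ be the $p$-th largest value of $f_i$ on the sample. Then $t_i<0$, and we can choose a set $S_i$ of $\Delta$ sample points on which $t_i\le f_i<0$.

Fix $i\ne j$ and put $\phi=f_i+f_j$. We apply Lemma 1(b) twice.

- The function $\phi$ and the remaining $f_l$ are $d$ functions with sum $0$. Since $k<p$, at least $p$ sample points have $\phi\ge0$.
- For $\eta>0$, the functions $f_i-t_i$, $f_j-t_j$ and $t_i+t_j+\eta-\phi$ form a cover with $3\le d$ members. The first two count $p-1$ points each. Letting $\eta\to0$, we find at least $p$ sample points with $\phi\le t_i+t_j$.

On $S_i\cap S_j$ we have $t_i+t_j\le\phi<0$, with equality on the left for at most one point. Hence
$$|S_i\cap S_j|\le n+1-2p.$$

Apply the Cauchy–Schwarz inequality to the number of sets $S_i$ containing a sample point. This gives
$$(d+1)^2\Delta^2\le n\bigl\{(d+1)\Delta+d(d+1)(n+1-2p)\bigr\}.$$
Therefore $\Delta\le n/(d+1)+\sqrt{n(n+1-2p)}$. Since $b\le p$, (6) follows.

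(**B**) *The examples.* Use the simplex of Lemma 4. Choose an $r$-element subset $S\subset\{0,\dots,d\}$ uniformly at random, and let $\bar v_S$ be the average of the corresponding vertices. Put
$$X=\bar v_S+T\sum_{i\in S}\zeta_i(v_i-\bar v_S)+\zeta/T,$$
where the $\zeta_i$ are standard normal, $\zeta$ is a standard normal vector, and all these choices are independent.

Suppose $g$ is nonconstant and $g(v_i)\ge0$ for some $i\in S$. Given $S$, the variable $g(X)$ is normal and nondegenerate. Its mean is at least $-|g(v_i)-g(\bar v_S)|$, and its standard deviation is at least $T|g(v_i)-g(\bar v_S)|$. So it is positive with probability at least $\Phi(-1/T)$, where $\Phi$ is the standard normal distribution function. Averaging over $S$ gives
$$P(g(X)>0)\ge\Phi(-1/T)\cdot\begin{cases}\dfrac r{d+1}&\text{if }g\ge0\text{ at a vertex},\\[3mm]\dfrac{r(2d+1-r)}{d(d+1)}&\text{if }g\ge0\text{ at two vertices}.\end{cases}\tag{8}$$
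Also, since $r\ge2$,
$$P\bigl(\beta_i(X)>1/(d+2)\bigr)\to\frac r{2(d+1)}\quad\text{as }T\to\infty.\tag{9}$$

Let the sample consist of the vertices and a set $W$ of independent copies of $X$. It is almost surely **IGP**, and the empirical proportions of halfspaces converge uniformly to their probabilities.

The first bound in (8) applies to every nonconstant $g$ with $g(0)>0$, so it bounds $k/n$ from below. Relation (9) and Lemma 1(a) bound $k/n$ from above. The second bound in (8) and Lemma 3 bound $b/n$ from below. Letting $n\to\infty$, then $T\to\infty$, and taking a diagonal sequence gives (7).

Finally, put $j=d+1-r$. By (7),
$$\liminf\frac{b-k}n\ge\frac{rj}{2d(d+1)}.$$
After division by $n$, the two terms in the minimum in (6) have upper limits at most
$$\frac r{2(d+1)}\qquad\text{and}\qquad\frac1{d+1}+\sqrt{\frac{j(j-1)}{d(d+1)}}\le\frac{2j}{d+1}.$$
So the ratio of the two sides of (6) has lower limit at least
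$$\max\Bigl\{\frac jd,\ \frac r{4d}\Bigr\}\ge\frac{d+1}{5d}>\frac15.\qquad\square$$

**Remark 3.3.** Put $\delta=\frac12-\frac bn=\frac{1-3\varepsilon}{2(1-\varepsilon)}$. Then (6) gives
$$\frac12-\lambda^*\le\frac1{d+1}+\delta+\sqrt{2\delta+1/n}.$$
Thus $\varepsilon\to1/3$ and $d\to\infty$ together force $\lambda^*\to1/2$. This is a high-dimensional converse to the $1/3$ result of DG92. The case $r=d$ of (7) shows that a term of order $1/d$ is needed. Taking $r/d$ near $1$ and $d$ large shows that the square root is needed.

Lemma 5 and Lemma 1(c) also determine the best case for given $n$ and $d$.

**Proposition 1.** For $d\ge3$ and $n\ge d+2$, the largest FSBP of *HM* over all **IGP** samples of size $n$ in $\mathbb R^d$ is
$$\frac{\lfloor(n-d+2)/2\rfloor}{n+\lfloor(n-d+2)/2\rfloor}.$$

**Remark 3.4.** The upper bound in Proposition 1 of LZW allows $b=\lfloor(n-d+3)/2\rfloor$. They show that this value is reached in the plane and by four points in $\mathbb R^3$. When $n-d$ is odd, the proposition above shows that it can be reached only if $d=2$ or $n=d+1$.

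## 4 Concluding remarks

One computation of the maximum depth determines the FSBP of *HM* within a factor of two, with no search over projections. For $k>9d$, Theorem 1 lists exactly the values of $b$ that are compatible with $k$ and $d$. The upper bound is also constructive. Given a cover that certifies the maximum depth, the $d$ order statistics in Lemma 2 produce a line along which the contamination can be placed.

Two questions are left open. For $d\ge3$ and $k\le9d$, we do not know whether the upper bound in (5) is always attained in general position; Remark 3.1 attains it for $p$ without that assumption. Also, when $\lambda^*$ is prescribed, Theorem 2 gives the largest gap $(b-k)/n$ only up to a constant factor, at the depth levels in (7).
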